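\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Taming Mixed-Integer Programs by Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the training of binarized neural networks, Aspman, Korpas and Marecek used the subadditive dual to give every nice conic mixed-integer program an equivalent reformulation definable in an o-minimal structure. We prove their theorem from one observation: the minimum of the value function and a shifted linear dual solution is feasible for the subadditive dual. The proof uses only the definitions, covers arbitrary regular cones and real data, and establishes strong duality along the way. When the continuous relaxation is bounded, we show in addition that the dual functions themselves can be taken piecewise affine on every box. Two small programs show that neither the boundedness nor the restriction to boxes can be dropped from this addition.
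\end{abstract}

\section{Introduction}

Training a binarized neural network (BNN) can be written as a mixed-integer program (MIP) \cite{BK}. The calculus behind non-smooth backpropagation, on the other hand, is developed for functions that are \emph{tame}, that is, definable in an o-minimal structure \cite{vdD,DDKL,BP}. Aspman, Korpas and Marecek connect the two subjects. Their main theorem \cite[Thm.~4]{AKM} states that every \emph{nice} conic MIP has an equivalent tame reformulation.

Their argument has three ingredients. The strong duality theorem of Kocuk and Mor\'an \cite{KM}, which rests on that of Mor\'an, Dey and Vielma \cite{MDV}, passes to the subadditive dual. The ``no trumps'' theorem (see \cite{BO}) is invoked for local o-minimality. A result on locally o-minimal structures \cite{KTTT} is then combined with boundedness of the continuous relaxation.

Here, we give a proof that needs none of these. Let $\varphi$ be the value function of the MIP, and let $\lambda$ be feasible for the dual of its continuous relaxation. The only obstacle to using $\varphi$ as a dual solution is that it may equal $+\infty$. We therefore cap it:
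\[
 f_t(u)=\min\{\varphi(u),\ \lambda^Tu+t\},\qquad t\ge 0.
\]
Every $f_t$ is dual feasible, and maximizing $f_t(b)$ over $t$ is a piecewise affine problem with no duality gap. Checking this is the entire proof. The remaining results concern a further question, namely when the dual functions are tame in the right-hand side $u$ as well.

The construction has several antecedents. Using the value function as a dual solution is classical, as is extending it to a finite function for rational linear data \cite{BJ}. Subtracting a linear dual solution and working modulo a lattice goes back to Gomory \cite{Gomory}, and the truncation is the one commonly used to make a metric bounded. Closest to ours is the proof in \cite{KM}, where an auxiliary binary variable loosens the constraint at a fixed price so that \cite{MDV} applies. Our cap can be read as replacing the constraint by its Lagrangian term at price $t$, after which no duality theorem is needed. Other finitely parametrized families of dual functions appear in \cite{Klabjan,AnKM}.

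\section{Background}

We recall the primal and dual problems, and then the little tame geometry that we use.

\paragraph{Conic mixed-integer programs}
Let $K\subseteq\R^m$ be a regular cone (closed, convex, pointed, with non-empty interior), and write $u\succeq_K v$ for $u-v\in K$. For real data $A,G,b,c,d$, a conic MIP is
\begin{equation}\tag{P}\label{P}
 z^*=\inf\{c^Tx+d^Ty:\ Ax+Gy\succeq_K b,\ x\in\Z^{n_1},\ y\in\R^{n_2}\}.
\end{equation}
Its \emph{value function} $\varphi(u)$ is the same infimum with $u$ in place of $b$, where $\inf\emptyset=+\infty$. Its \emph{continuous relaxation} allows $x\in\R^{n_1}$. A vector $\lambda$ is feasible for the conic dual of the relaxation if
\begin{equation}\label{lambda}
 A^T\lambda=c,\qquad G^T\lambda=d,\qquad \lambda^Ts\ge0\ \text{ for all } s\in K.
\end{equation}

\paragraph{Subadditive dual}
Let $\mathcal F_K$ consist of the functions $f:\R^m\to\R$ that are subadditive, $f(u+v)\le f(u)+f(v)$, and non-decreasing, $f(u)\ge f(v)$ for $u\succeq_K v$. Put $\bar f(u)=\limsup_{\delta\to0^+}f(\delta u)/\delta$. With $A^j$ and $G^k$ the columns of $A$ and $G$, the subadditive dual is
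\begin{equation}\tag{D}\label{D}
\begin{aligned}
 \rho^*=\sup\ & f(b)\\
 \text{s.t. }& f(A^j)=-f(-A^j)=c_j, && j=1,\dots,n_1,\\
 &\bar f(G^k)=-\bar f(-G^k)=d_k, && k=1,\dots,n_2,\\
 &f(0)=0,\quad f\in\mathcal F_K.
\end{aligned}
\end{equation}
Weak duality, $\rho^*\le z^*$, has the following standard proof. If $f$ is feasible and $a>0$, then $f(au)\le Nf(au/N)$ for all integers $N\geq1$, so $f(au)\le a\bar f(u)$. For $(x,y)$ feasible in \eqref{P}, we then have
\[
 f(b)\le f(Ax+Gy)\le\sum_jf(x_jA^j)+\sum_kf(y_kG^k)\le c^Tx+d^Ty.
\]

\paragraph{Tame topology}
A set is \emph{semilinear} if it is a finite Boolean combination of affine half-spaces, and a function is semilinear if its graph is. By Fourier--Motzkin elimination, projections of semilinear sets are semilinear. Hence so is the infimum of a semilinear family of subsets of $\R$, wherever it is finite.

Semilinear sets are semialgebraic, and the semialgebraic sets form an o-minimal structure \cite{vdD}. As usual, we only consider structures containing this one. In any of them, a definable subset of $\R$ is a finite union of points and intervals. A \emph{box} is a product of compact intervals.

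\paragraph{Non-smooth differentiation}
If $h$ is locally Lipschitz and tame, its Clarke subdifferential $\partial h$ obeys the chain rule \cite[Thm.~5.8]{DDKL}. That is, along any absolutely continuous curve $\gamma$, for almost every $\tau$, we have $(h\circ\gamma)'(\tau)=v^T\gamma'(\tau)$ for all $v\in\partial h(\gamma(\tau))$. This local property is used only in Corollary~\ref{cor}.

\section{Main Result}

We work under the hypotheses of \cite{AKM}.

\begin{definition}
Problem \eqref{P} is \emph{nice} if (A) it has a feasible point, (B) some $\lambda$ satisfies \eqref{lambda}, and (C) its objective fails to be differentiable at only finitely many points.
\end{definition}

Condition (C) is automatic, since the objective is linear. In \cite{AKM}, the reformulation is the subadditive dual, and equivalence means strong duality. We keep both choices. Because definable sets are finite-dimensional, the functions in \eqref{D} have to be parametrized, as is also done in the example of \cite{AKM}.

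\begin{definition}
A \emph{tame reformulation} of \eqref{P} is a problem $\max_{t\in T}f_t(b)$ in which every $f_t$ is feasible for \eqref{D}, the set $T$ and the map $t\mapsto f_t(b)$ are definable in an o-minimal structure, and the maximum is attained and equals both $z^*$ and $\rho^*$.
\end{definition}

In particular, each of its maximizers gives an optimal solution of \eqref{D}.

\begin{theorem}\label{main}
Every nice conic MIP has a tame reformulation. Explicitly, for any $\lambda$ satisfying \eqref{lambda}, one can take
\begin{equation}\label{ft}
 f_t(u)=\min\{\varphi(u),\ \lambda^Tu+t\},\qquad t\in[0,\infty).
\end{equation}
\end{theorem}

\begin{proof}
Let $\Lambda=A\Z^{n_1}+G\R^{n_2}$. By \eqref{lambda}, the objective equals $\lambda^T(Ax+Gy)$. Substituting $Ax+Gy=u+s$ gives
\[
 \varphi(u)=\lambda^Tu+g(u),\qquad g(u)=\inf\{\lambda^Ts:\ s\in K,\ u+s\in\Lambda\}.
\]
The function $g$ is non-negative by \eqref{lambda}. It vanishes on $\Lambda$, where $s=0$ is allowed. It is subadditive, because $K$ and $\Lambda$ are closed under addition. The finite function $\min\{g,t\}$ inherits these three properties, since $\min\{\alpha+\beta,t\}\le\min\{\alpha,t\}+\min\{\beta,t\}$ for $\alpha,\beta\in[0,\infty]$.

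Thus $f_t(u)=\lambda^Tu+\min\{g(u),t\}$ is finite, subadditive, and equal to $\lambda^Tu$ on $\Lambda$. As $\Lambda$ contains $0$, the vectors $\pm A^j$ and the lines $\R G^k$, the equality constraints of \eqref{D} follow from \eqref{lambda}. Both functions in the minimum \eqref{ft} are non-decreasing, the first because raising $u$ shrinks the feasible set. Hence $f_t$ is feasible for \eqref{D}.

By (A), $g(b)$ is finite. The map $t\mapsto f_t(b)=\lambda^Tb+\min\{g(b),t\}$ consists of at most two affine pieces, so it is semilinear. It attains its maximum $\varphi(b)=z^*$ at $t=g(b)$, and weak duality gives $\rho^*=z^*$.
\end{proof}

This completes the proof of the theorem of \cite{AKM}, and it also reproves the strong duality statement \cite[Cor.~1]{KM}. The family \eqref{ft} is defined without reference to $b$ or $z^*$, so one family serves every feasible right-hand side. Of $K$, we used only that it is a convex cone containing $0$ on which $\lambda$ is non-negative.

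We now turn to tameness in $u$. For this we assume that the continuous relaxation is bounded. The proof in \cite{AKM} uses this property, although it does not follow from (A)--(C), as the next section shows. A regular cone need not be tame, so we first enlarge it by the classical method of lexicographic separation \cite{Hammer,MLS}. Below, cones contain $0$ but need not be closed.

\begin{proposition}\label{sep}
Let $V$ be a linear subspace of $\R^m$. If a convex cone $K_0\subseteq V$ misses a convex set $E\subseteq V$, then so does some semilinear convex cone $C$ with $K_0\subseteq C\subseteq V$.
\end{proposition}

\begin{proof}
We use induction on $\dim V$. If $E$ is empty, as it must be when $V=\{0\}$, take $C=V$. Otherwise, hyperplane separation gives a non-zero linear form $\mu$ on $V$ with $\mu\ge0$ on $K_0$ and $\mu\le0$ on $E$. Inside $H=\ker\mu$, induction gives a cone $C'$ for $K_0\cap H$ and $E\cap H$. Take $C=\{\mu>0\}\cup C'$.
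\end{proof}

\begin{theorem}\label{bounded}
A nice conic MIP with a bounded continuous relaxation has a tame reformulation $(f_t)_{t\ge0}$ such that $(t,u)\mapsto f_t(u)$ is semilinear on $[0,\infty)\times Q$ for every box $Q$. If $K$ is polyhedral, the family \eqref{ft} has this property.
\end{theorem}

\begin{proof}
For real $w=(x,y)$, write $Bw=Ax+Gy$. No unit vector $w$ has $Bw\in K$, since the relaxation would then contain a ray. As $K$ is a closed convex cone, each unit $w$ therefore has $\mu^TBw<0$ for some unit vector $\mu$ that is non-negative on $K$. By compactness of the sphere, there are finitely many such vectors $\mu_i$ and an $\varepsilon>0$ with $\min_i\mu_i^TBw\le-\varepsilon\|w\|$ for all $w$. The polyhedral cone $P=\{s:\lambda^Ts\ge0,\ \mu_i^Ts\ge0\text{ for all }i\}$ contains $K$, and
\begin{equation}\label{bound}
 Bw-u\in P\quad\Longrightarrow\quad \varepsilon\|w\|\le\max_i(-\mu_i^Tu)\le\|u\|.
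\end{equation}

For each of the finitely many integer vectors $x$ with $\varepsilon\|x\|\le\|b\|$, the convex set
\[
 E_x=\{Ax+Gy-b:\ y\in\R^{n_2},\ c^Tx+d^Ty<z^*\}
\]
misses $K$. Intersecting $P$ with the cones given by Proposition~\ref{sep}, we obtain a semilinear convex cone $C$ with $K\subseteq C\subseteq P$ that misses all these sets. If $K$ is polyhedral, we take $C=K$.

Replacing $K$ by $C$ preserves feasibility and \eqref{lambda}. By \eqref{bound} and the choice of $C$, it also preserves $z^*$. Apply the proof of Theorem~\ref{main} with $C$. The resulting functions $f_t$ lie in $\mathcal F_C\subseteq\mathcal F_K$, so they form a tame reformulation of the original problem. By \eqref{bound}, only finitely many integer vectors $x$ occur in the definition of $f_t(u)$ as $u$ ranges over $Q$. There, $f_t(u)$ is the infimum of a semilinear family of sets, and hence is semilinear.
\end{proof}

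The introduction of \cite{AKM} describes nice problems as having a compact feasible set. This version is covered too. After adding redundant upper and lower bounds on all variables, the relaxation is bounded, and (B) holds with multipliers on those bounds. Both theorems then apply.

For linear constraints we can also obtain a Lipschitz dual solution, by an exact norm penalty of the kind studied in \cite{FAS}.

\begin{corollary}\label{cor}
If $K$ is polyhedral in Theorem~\ref{bounded}, then \eqref{D} has an optimal solution $h$ that is Lipschitz and semilinear on every box. In particular, $\partial h$ obeys the chain rule.
\end{corollary}

\begin{proof}
Let $t=g(b)$. By \eqref{bound}, near $b$ the function $g$ is the minimum of finitely many non-negative value functions of linear programs, one for each $x$. Each is Lipschitz on a closed polyhedron and $+\infty$ outside it. So for some $L>0$ we have $g(b-v)\ge t-L\|v\|_1$ for all small $v$. Since $g\ge0$, increasing $L$ makes this true for all $v$. Put
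\begin{align*}
 h(u)&=\lambda^Tu+\inf_v\big(\min\{g(u-v),t\}+L\|v\|_1\big)\\
 &=\inf_v\big(f_t(u-v)+\lambda^Tv+L\|v\|_1\big).
\end{align*}
The first line shows that $h$ is Lipschitz and subadditive, that $h(b)=z^*$, and that $\lambda^Tu\le h(u)\le f_t(u)$. Hence $h(u)=\lambda^Tu$ on $\Lambda$. The second line shows that $h$ is non-decreasing, so $h$ is optimal for \eqref{D}. The infimum can be restricted to $\|v\|_1\le t/L$, so $h$ is semilinear on boxes by Theorem~\ref{bounded}.
\end{proof}

All variables in the BNN training program of \cite{BK} are bounded. The corollary therefore applies once that program is put in the form \eqref{P}, with a linearized loss and with its strict inequalities imposed through a margin.

\section{An Example}

Consider minimizing an integer $x$ subject to $\frac12\le x\le1$. Here $K=\R^2_+$, $A=(1,-1)^T$, $b=(\frac12,-1)^T$ and $z^*=1$. With $\lambda=(1,0)^T$, formula \eqref{ft} becomes
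\[
 f_t(u)=\begin{cases}
 \min\{\lceil u_1\rceil,\ u_1+t\}&\text{if }\lceil u_1\rceil\le-u_2,\\
 u_1+t&\text{otherwise.}
 \end{cases}
\]
The reformulation is $\max_{t\ge0}\min\{1,\frac12+t\}$, and $f_t$ has finitely many affine pieces on each box.

The restriction to boxes is necessary. For any feasible solution $f$ of any instance of \eqref{D}, subadditivity applied with $A^j$ and with $-A^j$ gives
\begin{equation}\label{period}
 f(u+A^j)=f(u)+c_j.
\end{equation}
If $f$ is optimal in our example, then $f(A/2)\ge f(b)=1$. By \eqref{period}, the function $s\mapsto f(sA)-s$ vanishes on $\Z$ and is positive on $\frac12+\Z$. Its zero set has infinitely many components, so no optimal $f$ is tame on all of $\R^2$.

To see that boundedness is necessary as well, consider
\[
 \min\{x_3:\ x_1+\sqrt2\,x_2+\sqrt3\,x_3=0,\ x_3\ge-1,\ x\in\Z^3\}.
\]
Write the equation as two inequalities, and set $e=(1,-1,0)^T$ and $e_3=(0,0,1)^T$. Then $K=\R^3_+$, $b=-e_3$, and the columns of $A$ are $e$, $\sqrt2\,e$ and $\sqrt3\,e+e_3$. The only feasible point is $0$, and $\lambda=e_3$ satisfies \eqref{lambda}. The problem is thus nice, with $z^*=0$, while its relaxation is unbounded.

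If $f$ is optimal for \eqref{D}, then \eqref{period} gives $f(\sqrt3\,e)=f(b+A^3)=1$. By \eqref{period} again, $s\mapsto f(se)$ equals $0$ on $\Z+\sqrt2\,\Z$ and $1$ on $\sqrt3+\Z+\sqrt2\,\Z$. Both sets are dense in $\R$, so $f$ is not tame on any neighbourhood of the origin. Under (A)--(C) alone, then, the theorem of \cite{AKM} cannot be read as asserting that some optimal dual function is tame in $u$. Theorem~\ref{main} still applies to this problem.

\section{Conclusions and Limitations}

Truncating the value function yields both strong duality and a tame reformulation for every nice conic MIP. Tameness of the dual functions in the right-hand side is a stronger property. It can be achieved on boxes when the relaxation is bounded, and it can fail otherwise.

As in \cite{AKM}, the equivalence concerns optimal values and dual certificates. It does not produce a primal solution, and it gives no faster algorithm: evaluating $f_t(b)$ for large $t$ amounts to finding the optimal value of the MIP. Whether cheaper families of dual functions suffice for training BNNs is a question we have not addressed.

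\end{document}
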